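# Enforcing all lifted time-dependent cycle inequalities in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-dependent cycle inequalities for the position-dependent travelling salesman problem can be lifted to facets in many ways. We ask whether the strength of all liftings of all cycles can be obtained in polynomial time, and show that it can. Our algorithm uses the ellipsoid method. Given a point, it either certifies that the point satisfies every lifting and every admissible flow constraint whose node set is a path, or returns a violated valid inequality, which may lie outside these families. The key step derives a cut from a linear dependence whenever the point forces too many paths. Generic lift-and-project does not achieve this: one of the known lifted facets requires $\Omega(\sqrt n)$ rounds of the Sherali–Adams hierarchy.

*Keywords:* Integer programming; Time-Dependent TSP; Lifting; Separation; Sherali–Adams hierarchy

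## 1. Introduction and literature review

In the *Time-Dependent Travelling Salesman Problem* (TDTSP) studied here, a vehicle leaves a depot, visits $n$ customers and returns, and the cost of an arc depends on its position in the tour. Picard and Queyranne (1978) model it as a flow in a layered graph. A fractional flow may travel along walks that repeat customers, and several families of cuts have been designed to prevent this.

Miranda-Bront et al. (2014) introduce the *Time-Dependent Cycle Inequalities* (TDCI) and separate them in polynomial time. Lifting in five different orders gives them five families of facets, their (24)–(28), which we call L1–L5. They separate these heuristically and leave the complexity of their separation open. White (2010) lifts another family of cycle inequalities.

Abeledo et al. (2013) introduce the *Admissible Flow Constraints* (AFC), which include L1 under the name of $r$-cycle elimination constraints. Hansknecht et al. (2018) search for the latter along a path decomposition of the flow, and Soulignac (2026) uses some AFC in a recent exact algorithm. Godinho et al. (2014) strengthen the model instead with one flow subproblem per customer. We know of no earlier polynomial-time method that enforces even L1 for cycles of unbounded length.

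In this paper we do not select a lifting order. We ask whether *the bound given by all liftings of all cycles together can be reached in polynomial time*. We obtain two results.

- It can (Theorem 1), and so can the bound given by all AFC whose node set is a path. We allow cuts from a larger class, so we do not decide whether a point violates a member of the original families. For L1, L3 and L4, a direct algorithm finds the cuts without the ellipsoid method (Corollary 1).
- An inequality of L1 needs $\Omega(\sqrt n)$ rounds of the hierarchy of Sherali and Adams (1990) (Theorem 2 and Corollary 2).

Separating a superclass is a familiar approach; see Letchford (2000). We use the ellipsoid method in the round-or-cut manner of Carr et al. (2000). Ascheuer et al. (2001) separate infeasible path constraints by enumerating polynomially many candidate paths. Our candidates can be exponentially many, and we turn an excess of them into a cut by the linear dependence argument behind Radon's theorem. The lower bound adapts counting ideas of Rothvoss (2017) and Göös et al. (2018) to a sink-of-DAG structure like that of Göös et al. (2022).

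Section 2 presents the models and inequalities. Section 3 develops the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Models

### 2.1. Picard and Queyranne

The layered graph has an *inner node* $(v,t)$ for $v,t\in\{1,\dots,n\}$, and two depot nodes $(0,0)$ and $(n+1,n+1)$. We call $v$ the *vertex* of a node and $t$ its *layer*. An arc joins $(v,t)$ to $(w,t+1)$ whenever $v\ne w$. Let $M=O(n^3)$ be the number of arcs.

A path is *elementary* if it repeats no vertex. A *tour* is an elementary path between the depot nodes. We identify it with its incidence vector and with the permutation $\pi$ that places customer $\pi(t)$ in layer $t$. The convex hull of the tours is $P^n$.

A *flow* is a nonnegative arc vector $z$ that is conserved at the inner nodes. We write $z(F)$ for the flow on an arc set $F$, and $z(p)$ for the flow leaving a node $p$. The relaxation (PQ) consists of the flows $y$ of value one in which every customer receives one unit in total. As usual, $y_{vwt}$ is the flow from $(v,t)$ to $(w,t+1)$, and $x_{vt}$ is the flow through $(v,t)$.

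### 2.2. Path flow constraints and liftings

Let $X=(p_\alpha,\dots,p_\beta)$ be a path of inner nodes $p_i=(u_i,i)$, not necessarily elementary. Let $\delta^-(X)$ and $\delta^+(X)$ be the sets of arcs entering and leaving its node set. A *run* is a path that starts with an arc $a\in\delta^-(X)$, follows $X$, and ends with an arc $b\in\delta^+(X)$. We denote it by $(a,b)$.

Let $A\subseteq\delta^-(X)$ and $B\subseteq\delta^+(X)$. If no elementary run goes from $A$ to $B$, we call
$$y(A)+y(B)\le y(\delta^+(X)) \tag{1}$$
a *Path Flow Constraint* (PFC). It is valid because each run of a tour contributes one to the right-hand side and at most one to the left. Taking $B$ maximal gives exactly the AFC whose node set is a path.

We write $A_i$ for the arcs of $A$ entering $p_i$, $B_i$ for the arcs of $B$ leaving $p_i$, and $e_i$ for the arc from $p_i$ to $p_{i+1}$. It is convenient to add dummy nodes $p_{\alpha-1},p_{\beta+1}$ and dummy arcs $e_{\alpha-1},e_\beta$, all with zero flow. The slack of (1) at a flow $z$ is then
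$$\sum_{i=\alpha}^{\beta}\sigma_i(z),\qquad\text{where }\ \sigma_i(z)=z(p_i)-z(e_{i-1})-z(A_i)-z(B_i). \tag{2}$$

Now take distinct customers $v_1,\dots,v_l$, with $l\ge2$, and a period $k\ge1$ with $k+l\le n$. Let $X=((v_2,k+1),\dots,(v_l,k+l-1))$. The TDCI is (1) with two arcs on the left, namely the arc from $v_1$ into the first node of $X$ and the arc from the last node of $X$ to $v_1$.

Every variable lifted by Miranda-Bront et al. (2014) is an arc of $\delta^-(X)\cup\delta^+(X)$. Hence every lifting of those variables, sequential or simultaneous, is a valid inequality of the form
$$\sum_{e\in\delta^-(X)\cup\delta^+(X)}\gamma_ey_e\le y(\delta^+(X)). \tag{3}$$
We call any valid inequality (3), with real coefficients, a *lifted TDCI*.

**Proposition 1.** *A flow that satisfies all PFC satisfies all lifted TDCI.*

**Proof.** Every elementary run $(a,b)$ extends to a tour with no other node in $X$. Indeed, the unused customers must be assigned to the unused layers while avoiding the nodes of $X$, and these forbidden pairs form a matching. This is possible if at least two layers are unused. If exactly one is unused, it is layer $1$ or $n$, which contains no node of $X$. Validity of (3) therefore gives $\gamma_a+\gamma_b\le1$.

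For real $\theta$, it follows that no elementary run goes from $\{a:\gamma_a>\theta\}$ to $\{b:1-\gamma_b\le\theta\}$. The corresponding PFC reads
$$y(\{a:\gamma_a>\theta\})\le y(\{b:1-\gamma_b>\theta\}).$$
Integrating over $\theta\ge-K$, with $K$ large, gives $\sum_a(\gamma_a+K)y_a\le\sum_b(1-\gamma_b+K)y_b$. The terms in $K$ cancel by flow conservation, leaving (3). □

### 2.3. A conditioned model

The model (EF) adds to (PQ) a flow $z^p$ for each inner node $p$, and a flow $z^{pq}=z^{qp}$ for each pair of inner nodes. They satisfy
$$\sum_{t}z^{(v,t)}=y,\qquad \sum_t z^{p\,(v,t)}=z^p\qquad\text{for all } v \text{ and } p, \tag{4}$$
$$z^p(q)=0\quad\text{if } q\neq p \text{ has the same vertex or the same layer as } p. \tag{5}$$
Every tour $y$ extends to a solution by setting $z^p=y(p)\,y$ and $z^{pq}=y(p)y(q)\,y$. By (4), $z^{pq}$ is at most $z^p$ and at most $z^q$, so it inherits the zeros (5) of both. The model has $O(n^7)$ variables.

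## 3. Separation

### 3.1. Forced paths

Throughout this section, $z$ is a rational flow. A *cut* is a linear form that is nonpositive on all tours and positive at $z$.

Let $Q$ be a path of inner nodes. A *bound* for $Q$ is a linear form $\ell$ such that $\ell(\pi)\le1$ for tours $\pi$ containing $Q$, and $\ell(\pi)\le0$ for all other tours. For example, $z(p)$ is a bound for the single node $p$. If $\ell(z)>0$, every decomposition of $z$ into tours is forced to use $Q$.

Let $\mathrm{out}_Q$ be the flow from the last node of $Q$ to vertices not on $Q$. Let $\mathrm{in}_Q$ be the flow into its first node from vertices not on $Q$. Both equal one on tours containing $Q$. Hence, for any bound $\ell$,
$$\ell\le \mathrm{out}_Q\quad\text{and}\quad \ell\le \mathrm{in}_Q\qquad\text{on all tours.} \tag{6}$$

Elementary paths $Q_1$ and $Q_2$ are *joinable* if there is an arc $e$ from the end of $Q_1$ to the start of $Q_2$ whose head vertex is not on $Q_1$ and whose tail vertex is not on $Q_2$.

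**Proposition 2.** *If $\ell_1,\ell_2$ are bounds for joinable paths $Q_1,Q_2$, then*
$$\ell=z_e-(\mathrm{out}_{Q_1}-\ell_1)-(\mathrm{in}_{Q_2}-\ell_2) \tag{7}$$
*is a bound for their concatenation $Q_1Q_2$.*

**Proof.** On a tour avoiding $e$, (6) gives $\ell\le0$. On a tour using $e$, we have $\mathrm{out}_{Q_1}=\mathrm{in}_{Q_2}=1$, so $\ell=\ell_1+\ell_2-1$. This is at most one, and it is positive only if the tour contains both paths. □

Rule (7) can give positive bounds to exponentially many paths. For an example, send one unit from a node of customer $s$ to a node $J_0$. For $h=1,\dots,r$, join $J_{h-1}$ to $J_h$ by two paths of two arcs, each carrying $2^{-h}$, and send $2^{-h}$ from $J_h$ to a node of $s$. All other vertices are distinct. Extending by one node at a time, each of the $2^r$ paths from $s$ to $J_r$ receives a bound of value $2^{-r}$. The next result deals with such situations.

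**Proposition 3** (Radon cut)**.** *Let $Q_0,\dots,Q_M$ be distinct paths occupying the same layers, with bounds $\ell_h$ such that $\ell_h(z)>0$. Choose $\mu\ne0$ with $\sum_h\mu_h\ell_h=0$. Then $g=\sum_{\mu_h>0}\mu_h\ell_h$ is a cut.*

**Proof.** The vector $\mu$ exists because there are $M+1$ forms in $M$ variables. Evaluating the dependence at $z$ shows that $\mu$ has entries of both signs. Thus $g(z)>0$, and
$$g=\sum_{\mu_h>0}\mu_h\ell_h=\sum_{\mu_h<0}|\mu_h|\,\ell_h .$$
A tour contains at most one of the paths. At that tour, one of these two sums therefore has only nonpositive terms. □

#### 3.1.1. Separation procedure

The procedure builds lists $\mathcal L_r$ of paths with $r$ nodes. Each listed path $Q$ has a stored bound $\ell_Q$ of value $\psi(Q)=\ell_Q(z)>0$.

**Algorithm 1.** FORCED PATHS

*Input:* a rational flow $z$.

1. Let $\mathcal L_1$ contain the inner nodes $p$ with $z(p)>0$, with bound $z(p)$.
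2. **For** $r=2,\dots,n$ **do**:
   - (a) Evaluate (7) for all joinable pairs of listed paths with $r$ nodes in total. Put in $\mathcal L_r$ each concatenation that obtains a positive value, and store its best bound.
   - (b) If some $Q\in\mathcal L_r$ is not elementary, **return** $\ell_Q$.
   - (c) If some $Q\in\mathcal L_r$ has $\psi(Q)>\mathrm{out}_Q(z)$ or $\psi(Q)>\mathrm{in}_Q(z)$, **return** $\ell_Q-\mathrm{out}_Q$ or $\ell_Q-\mathrm{in}_Q$, respectively.
   - (d) If $M+1$ paths of $\mathcal L_r$ occupy the same layers, **return** their Radon cut.
3. **Accept** $z$.

**Proposition 4.** *Algorithm 1 runs in polynomial time. Any form it returns is a cut, and can be taken integral with encoding length polynomial in $n$ alone.*

**Proof.** The returned forms are cuts by (6) and Propositions 2 and 3. A list that passes step (d) has at most $nM$ paths, so each iteration examines polynomially many pairs. By induction on (7), the bounds in $\mathcal L_r$ have integer coefficients of absolute value at most $4r-3$. Gaussian elimination then gives an integer vector $\mu$ of size polynomial in $n$. □

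We now determine what acceptance guarantees. A run is *nearly elementary* if its vertices are distinct, except possibly the first and the last.

**Proposition 5.** *Suppose that Algorithm 1 accepts $z$. Let $X$ be any path of inner nodes, and let $A\subseteq\delta^-(X)$ and $B\subseteq\delta^+(X)$ satisfy $z(A)+z(B)>z(\delta^+(X))$. Then some nearly elementary run from $A$ to $B$ has positive flow on all its arcs.*

**Proof.** Delete the arcs with zero flow from $A$ and $B$, and split $X$ at its arcs with zero flow. The slack is additive over the pieces, so one piece still has negative slack. We may thus assume that all arcs of $X$, $A$ and $B$ have positive flow. Suppose that no nearly elementary run goes from $A$ to $B$.

The *range* of $a\in A_i$ is the set of $t\in[i,\beta]$ such that $a$ followed by $p_i,\dots,p_t$ is elementary. The range of $b\in B_j$ is the set of $t\in[\alpha,j]$ such that $p_t,\dots,p_j$ followed by $b$ is elementary. These are intervals, starting at $i$ and ending at $j$, respectively. Our supposition says:

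$(*)$ There are no $a\in A_i$ and $b\in B_j$ with $j$ in the range of $a$ and $i$ in the range of $b$.

For $\alpha-1\le s<t\le\beta+1$, define $\Psi[s,s]=z(p_s)$, $\Psi[t,t]=z(p_t)$ and
$$\Psi[s,t]=\sum_{s\le i<t}z(e_i)-\sum_{s<i<t}\bigl(z(p_i)-z(A_i)-z(B_i)\bigr).$$
Call $[s,t]$ *sealed* if, for all $s<i<t$, no arc of $A_i$ has $t$ in its range and no arc of $B_i$ has $s$ in its range.

*Claim.* If $[s,t]$ is sealed and $\Psi[s,t]>0$, then $(p_s,\dots,p_t)$ has no dummy node, is listed, and has $\psi\ge\Psi[s,t]$.

The interval $[\alpha-1,\beta+1]$ is sealed, and it has $\Psi>0$ by (2). The claim therefore yields a contradiction. We prove it by induction on $t-s$, the case $s=t$ being step 1 of the algorithm.

Let $s<t$. Call an index *covered* if it lies in the range of an arc of some $A_i$ with $s<i<t$. The index $s$ is not covered. Let $r$ be the largest uncovered index in $[s,t-1]$. Then $[s,r]$ is sealed, and $A_r=\emptyset$ if $r>s$.

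Next, no arc $b\in B_j$ with $r<j<t$ has $r+1$ in its range. Indeed, $j$ is covered by some $a\in A_i$, and $i>r$ because $r$ is uncovered. If the range of $b$ contained $r+1$, it would contain $i$, contrary to $(*)$. Hence $[r+1,t]$ is sealed, and $B_{r+1}=\emptyset$ if $r+1<t$.

Set $B'=B_r$ if $r>s$, and $B'=\emptyset$ otherwise. Set $A'=A_{r+1}$ if $r+1<t$, and $A'=\emptyset$ otherwise. Then
$$\Psi[s,t]=z(e_r)-\Lambda-\Lambda', \tag{8}$$
where
$$\Lambda=z(p_r)-z(B')-\Psi[s,r],\qquad \Lambda'=z(p_{r+1})-z(A')-\Psi[r+1,t].$$
We consider two cases for $\Lambda$.

- If $\Psi[s,r]\le0$, then $\Lambda\ge z(p_r)-z(B')\ge z(e_r)$.
- If $\Psi[s,r]>0$, then $Q_1=(p_s,\dots,p_r)$ is listed by induction. Since $z$ was accepted, $Q_1$ is elementary and $\Psi[s,r]\le\psi(Q_1)\le\mathrm{out}_{Q_1}(z)$. No arc of $B'$ has $s$ in its range, so all arcs of $B'$ lead to vertices of $Q_1$. Consequently $\Lambda\ge\mathrm{out}_{Q_1}(z)-\psi(Q_1)\ge0$. If $e_r$ also leads to a vertex of $Q_1$, the same count gives $\Lambda\ge z(e_r)$.

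The symmetric statements hold for $\Lambda'$ and $Q_2=(p_{r+1},\dots,p_t)$. In particular, $\Lambda,\Lambda'\ge0$. As (8) is positive, both are smaller than $z(e_r)$.

It follows that $e_r$ is not a dummy arc, and that $Q_1$ and $Q_2$ are listed and joinable. The value of (7) for this pair is at least $\Psi[s,t]>0$. Step (a) therefore lists $Q_1Q_2$ with $\psi\ge\Psi[s,t]$. □

This already handles three of the five known families, including L1 and L3, the two used in the Branch and Cut of Miranda-Bront et al. (2014).

**Corollary 1.** *If Algorithm 1 accepts a point $y$ of (PQ), then $y$ satisfies all inequalities L1, L3 and L4.*

**Proof.** Let $X'=((v_1,k),\dots,(v_l,k+l-1))$. The inequality L1 is (1) for $X'$, where $A$ contains all arcs entering the first node and $B$ contains all arcs from a node of $X'$ to an earlier vertex of $X'$.

For L3, add to $A$ the arcs entering the other nodes of $X'$ from later vertices of $X'$, and keep in $B$ only the arcs leaving the last node.

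In both cases, every run from $A$ to $B$ has an end vertex that is repeated in its interior. Proposition 5 thus shows that (1) holds. Finally, L4 is the mirror image of L1. □

### 3.2. Runs that return to their first vertex

A general PFC also excludes runs whose only repetition is between their two ends. The conditioned flows take care of these.

**Proposition 6.** *Let $(y,z)$ satisfy (EF). If Algorithm 1 accepts every $z^{pq}$, then $y$ satisfies all PFC.*

**Proof.** Fix a PFC given by $X$, $A$ and $B$. Call a nearly elementary run from $A$ to $B$ a *loop*. A loop is not elementary, so it starts and ends at the same customer, its *label*. Its *span* is the interval of layers in which it follows $X$.

*Step 1: loops with intersecting spans have the same label.* Suppose that loops $(a,b)$ and $(a',b')$ have intersecting spans $[i,j]$ and $[i',j']$, with $i\le i'$, and labels $w\ne w'$. The vertices $u_i,\dots,u_j$ are distinct and different from $w$.

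The run $(a',b)$ is not elementary, so $w'$ occurs among $u_{i'},\dots,u_j$. This occurrence lies after layer $j'$, and it is the only one in $[i,j]$. But then $(a,b')$ is elementary, a contradiction.

*Step 2: dividing the slack.* Choose a maximal family of loops with disjoint spans $[i_1,j_1],\dots,[i_K,j_K]$, in increasing order, and let $w_1,\dots,w_K$ be their labels. For $1\le h\le K$ and each possible layer $t$ of $w_h$, define
$$(c_h(t),\varepsilon_h(t))=\begin{cases}(i_h,0)&\text{if }t<i_h,\\ (t,0)&\text{if }i_h\le t\le j_h,\\ (j_h+1,1)&\text{if }t>j_h.\end{cases}$$
Let $w_0$ and $w_{K+1}$ be arbitrary customers, with $c_0\equiv\alpha$, $c_{K+1}\equiv\beta+1$ and $\varepsilon_0\equiv\varepsilon_{K+1}\equiv0$. Define the linear forms
$$\Phi_{h,t}(z)=\sum_{\alpha\le i<c_h(t)}\sigma_i(z)-\varepsilon_h(t)\,z(e_{c_h(t)-1}).$$
We will show that, for $0\le h\le K$ and all $t,t'$,
$$\Phi_{h+1,t'}(\hat z)\ge\Phi_{h,t}(\hat z),\qquad\text{where }\hat z=z^{(w_h,t)(w_{h+1},t')}. \tag{9}$$
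This suffices. Put $G_h=\sum_t\Phi_{h,t}(z^{(w_h,t)})$. Summing (9) over $t,t'$ and using (4) gives $G_{h+1}\ge G_h$. Moreover, $G_0=0$, and $G_{K+1}$ is the slack of the PFC at $y$.

*Step 3: proof of (9).* Write $c=c_h(t)$, $c'=c_{h+1}(t')$, $\varepsilon=\varepsilon_h(t)$ and $\varepsilon'=\varepsilon_{h+1}(t')$. Then $c\le c'$, and the difference of the two sides of (9) is
$$\sum_{c\le i<c'}\sigma_i(\hat z)+\varepsilon\,\hat z(e_{c-1})-\varepsilon'\,\hat z(e_{c'-1}). \tag{10}$$
If $c=c'$, then either $h=0$ and $e_{c-1}$ is a dummy arc, or $c=j_h+1$ and $\varepsilon=1$. In both cases (10) is nonnegative.

If $c<c'$, then (10) is the slack of (1) for the subpath $(p_c,\dots,p_{c'-1})$ and the following arc sets. The entering set consists of the $A_i$ with $c\le i<c'$, together with $e_{c-1}$ if $\varepsilon=0$. The leaving set consists of the $B_i$ with $c\le i<c'$, together with $e_{c'-1}$ if $\varepsilon'=1$. Dummy arcs are omitted.

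Suppose this slack is negative. Proposition 5 gives a nearly elementary run $R$ between the two sets, with positive flow $\hat z$ on every arc. By (5), $w_h$ can occur on $R$ only in layer $t$, and $w_{h+1}$ only in layer $t'$.

If $R$ goes from $A$ to $B$, it is a loop. By maximality its span meets a chosen span, which can only be the $h$-th or the $(h+1)$-th. By Step 1 its label is $w_h$ or $w_{h+1}$. This customer occurs twice on $R$, a contradiction.

Otherwise, we make one or both of the following replacements.

- If $R$ starts with $e_{c-1}$, then $h\ge1$ and $t\le j_h$. We cannot have $i_h\le t\le j_h$, since then $c=t$ and $u_t\neq w_h$, so that $\hat z(p_c)=0$ by (5). Thus $t<i_h=c$. Replace the first arc of $R$ by the first arc of the $h$-th loop. The new first vertex $w_h$ does not occur on $R$ from layer $c$ onwards.
- If $R$ ends with $e_{c'-1}$, then $h<K$ and $t'>j_{h+1}=c'-1$. Replace the last arc of $R$ by the last arc of the $(h+1)$-th loop. The new last vertex $w_{h+1}$ does not occur on $R$ up to layer $c'-1$.

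If both replacements are made, then $w_h\ne w_{h+1}$. Otherwise, since $t\ne t'$, (5) would leave no flow in layer $t$, and $\hat z$ would be zero. We have thus built an elementary run from $A$ to $B$, contrary to the definition of a PFC. □

### 3.3. The main result

**Theorem 1.** *There are polynomial-time algorithms for the following tasks.*

1. *Given a rational vector $\bar y$, either certify that it satisfies (PQ), all PFC and all lifted TDCI, or return an inequality that is valid for $P^n$ and violated by $\bar y$.*
2. *Given integer costs, compute an integer $\zeta$ with $\mathrm{LP}\le\zeta\le\mathrm{OPT}$. Here $\mathrm{OPT}$ is the cost of an optimal tour, and $\mathrm{LP}$ is the optimum of (PQ) with all PFC and all lifted TDCI added.*

**Proof.** Given $(y,z)$, check (EF) and then run Algorithm 1 on every $z^{pq}$. If all checks pass, we *accept* the point. By Propositions 1 and 6, $y$ then satisfies all PFC and all lifted TDCI.

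Otherwise we obtain a violated constraint of (EF) or a violated inequality $g(z^{pq})\le0$. It holds for the extension of every tour, in which $z^{pq}$ is either zero or the tour itself. Its encoding length is polynomial in $n$.

We use the following result of Grötschel et al. (1988, Section 6.4). Given a strong separation oracle and a bound on the encoding length of the defining inequalities, the ellipsoid method decides in oracle-polynomial time whether a rational polyhedron is empty.

Add to our checks a side condition, either $y=\bar y$ or "the cost of $y$ is at most $\zeta$". Run the ellipsoid method with these checks as its oracle, and stop as soon as a point is accepted. If no point is accepted, the answers are correct both for the empty polyhedron and for the polyhedron defined by the returned inequalities. The method must then report emptiness, and so the polynomially many returned inequalities are inconsistent.

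For task 1, use the condition $y=\bar y$. Acceptance certifies $\bar y$. Otherwise, Farkas' lemma gives a nonnegative combination of the returned valid inequalities that eliminates $z$ and is violated by $\bar y$. It can be found by linear programming.

For task 2, use the cost condition with $\zeta$ integer. Acceptance proves $\mathrm{LP}\le\zeta$, and inconsistency proves $\mathrm{OPT}>\zeta$. Bisection ends with an integer $\zeta$ such that $\mathrm{LP}\le\zeta$ and $\mathrm{OPT}>\zeta-1$. □

## 4. A lower bound for lift-and-project

Conditioning alone suffices for some liftings. In L2, the set $A$ contains the arcs of $\delta^-(X)$ that come from $v_1$, and $B$ contains the arcs of $\delta^+(X)$ that go to $v_1$. By (5), each flow $z^{(v_1,t)}$ decomposes into paths that visit $v_1$ only once. Each such path satisfies L2, and so does $y$ by (4).

The family L1 behaves very differently. For $v_i=i$ and $k=1$, its inequality is
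$$\sum_{i=1}^{l-1}y_{i,i+1,i}+\sum_{i=2}^{l}\sum_{j<i}y_{iji}\le\sum_{i=2}^{l}x_{ii}, \tag{11}$$
where $j$ ranges over customers. Let $S(\pi)$ be its slack at a tour $\pi$. A *$d$-term* is the indicator function of a condition that prescribes $\pi(t)$ for at most $d$ positions $t$. We say that the term *reads* these positions.

**Theorem 2.** *Let $N\ge6$ be even, $l=4N^2$ and $n>l$. If $S$ equals, on all tours, a nonnegative combination of $d$-terms, then $d\ge(N-2)/5$.*

**Proof.** Suppose that $d<(N-2)/5$, so that $d+2\le N/2$. We consider only terms with positive weight.

Call $t\in[3,l]$ a *jump* of $\pi$ if $\pi(t-1)=t-1$ and $\pi(t)>t$. All tours used below satisfy $\pi(1)=1$, $\pi(2)=2$ and $\pi(l+1)\le l$. For these tours, (11) gives
$$S(\pi)=(\text{number of jumps})-1 .$$

Divide the positions $1,\dots,l$ into $N^2$ *cells* of four consecutive positions. The positions of a cell $v$ are $v^0<v^1<v^2<v^3$. Group the cells, in order, into $N$ *levels* of $N$ cells each.

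A *line* $L=(L_1,\dots,L_N)$ chooses one cell in each level. Its *lower half* consists of $L_1,\dots,L_{N/2}$. A *configuration* is a set of cell-disjoint lines, one of them designated as the *main* line. It defines the tour that swaps $L_{s+1}^1$ with $L_s^2$ for each line $L$ and each $s<N$, swaps $l+1$ with $L_N^2$ for the main line, and fixes all other positions.

The jumps of this tour are exactly the positions $L_1^2$. Hence $S=1$ for two lines and $S=2$ for three.

*Step 1: a term that holds at a configuration of two lines reads a position in the lower half of each line.* Let the lines be $L$ and $L'$, and suppose that the term reads nothing in the lower half of $L$. There is a level $s\le d+1$ in which it reads nothing.

Undo the swaps of $L_{r+1}^1$ with $L_r^2$ for $r\le s$, and swap $L_{s+1}^1$ with $(L'_s)^3$ instead. This changes only positions in level $s$ and in the lower half of $L$, so the term still holds. The position $(L'_s)^3$ is not a jump, because $(L'_s)^2$ is not fixed. The only remaining jump is $(L'_1)^2$. Thus $S=0$ at a tour where a term of positive weight holds, a contradiction.

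*Step 2: counting at three lines.* Choose uniformly a configuration $\omega$ of three lines $U,V,W$, with $U$ main. Let $m_U$ be the total weight of the terms that hold at $\omega$ and read the lower halves of $V$ and $W$ but not that of $U$. Define $m_V$ and $m_W$ in the same way. The three classes of terms are disjoint, so
$$m_U+m_V+m_W\le2. \tag{12}$$

Delete $V$ to obtain a configuration $\omega'$. The terms that hold at $\omega'$ have total weight one, and Step 1 applies to each of them. Given $\omega'$, the cell of $V$ in each level is uniform among $N-2$ cells. A given term therefore reads a cell of $V$ with probability at most $d/(N-2)$. If it does not, it holds at $\omega$ and is counted in $m_V$. The same applies to $W$, so
$$\mathbb E\,m_V,\ \mathbb E\,m_W\ \ge\ 1-\frac d{N-2}.$$

For $U$, choose $s$ uniformly in $\{N/2,\dots,N-1\}$. Let $\omega'$ consist of $W$ and the main line $L=(V_1,\dots,V_s,U_{s+1},\dots,U_N)$. Call the remaining cell of $\omega$ in each level *discarded*. Given $\omega'$, the index $s$ is still uniform, and each discarded cell is uniform among $N-2$ cells.

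The tours of $\omega$ and $\omega'$ differ only in the discarded cells and at $L_s^2$ and $L_{s+1}^1$. A given term reads one of these positions with probability at most $d/(N-2)+2d/N$. If it holds at $\omega'$ and reads none of them, it holds at $\omega$. It is then counted in $m_U$, because the lower half of $L$ is that of $V$ and the lower half of $U$ is discarded. Hence
$$\mathbb E\,m_U\ge1-\frac d{N-2}-\frac{2d}{N}.$$
The three expectations add up to at least $3-5d/(N-2)>2$, contradicting (12). □

Level $r$ of the Sherali–Adams hierarchy multiplies the constraints of (PQ), including $0\le y_e\le1$, by all products of at most $r$ factors $y_e$ or $1-y_e$. It then linearizes the result using $y_e^2=y_e$.

**Corollary 2.** *With $N$, $l$ and $n$ as in Theorem 2, level $r$ implies (11) only if $r\ge(N-2)/10-1$. Thus $\sqrt n/20-O(1)$ rounds are needed to imply all of L1. For large $n$, (EF) alone does not imply L1 either.*

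**Proof.** If level $r$ implies (11), LP duality expresses $S$ as a nonnegative constant, plus multiples of the equations, plus a nonnegative combination of products of at most $r+1$ factors. On tours the equations vanish. Each product is a 0/1 function of at most $2(r+1)$ positions, and hence a sum of $2(r+1)$-terms. Apply Theorem 2. For the second statement, take the largest even $N$ with $4N^2<n$.

In (EF), the only inequalities are nonnegativity constraints. On tours, each variable is a 0/1 function of at most four positions. The same argument then applies with $d=4$. □

## 5. Conclusions

The bound given by all liftings of all time-dependent cycle inequalities, and by all admissible flow constraints on paths, can be matched or exceeded in polynomial time. No constant level of the Sherali–Adams hierarchy implies these inequalities for all $n$. The algorithm stays polynomial because a flow that forces more than $M$ paths on the same layers yields a cut of its own.

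Our results are theoretical, and we have run no computational experiments. Theorem 1 uses a large model and the ellipsoid method. Algorithm 1, however, applies directly to a solution of (PQ) and could be tested within Branch and Cut.

Two questions remain for future research. The first is whether Theorem 1 extends to admissible flow constraints with two or more nodes per layer. The second is whether some polynomial-size extended formulation implies all of L1. Theorem 2 excludes only those formulations whose inequality slacks are, on tours, nonnegative combinations of $d$-terms with $d=o(\sqrt n)$.
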